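# Exact conditions under which expectiles preserve the dispersive and convex transformation orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eberl and Klar showed that interexpectile ranges and expectile skewness respect the dispersive order and van Zwet's convex transformation order. They left open whether these orders carry over to the expectile functions as a whole. We show that neither does in general, and we determine when they do. For an integrable, atomless distribution on an interval, with mean $\mu$, put $w(t)=(t-\mu)/(E[X\mid X>t]-\mu)$ for $t>\mu$. At the levels above $1/2$, the dispersive order carries over in every comparison with a less dispersed distribution if and only if $w$ is increasing. At the same levels, the convex transformation order carries over in every comparison with a more skewed distribution if and only if $w$ is concave. Reflection gives the levels below $1/2$. For symmetric distributions, concavity is also the exact condition for van Zwet's kurtosis order. In the integrated Pearson system, both conditions hold in both tails except for type IV. Finally, among M-quantiles with a fixed odd monotone score that is positive and continuous on $(0,\infty)$, only quantiles and expectiles yield a range or a Bowley-type coefficient that satisfies the axioms for scale or skewness.

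**Keywords:** Expectile, dispersive order, convex transformation order, kurtosis order, mean residual life, Pearson system, M-quantile.

## 1 Introduction

Expectiles (Newey and Powell, 1987) are now widely used in place of quantiles. For quantiles, the description of distributional shape rests on stochastic orders (van Zwet, 1964; Bickel and Lehmann, 1979; Oja, 1981). A quantile–quantile plot with slope at least one means greater dispersion, written $X\le_{disp}Y$. A convex plot means greater skewness to the right, written $X\le_cY$. Accordingly, a scale measure $\delta$ has to satisfy

- **D1.** $\delta(cX+d)=|c|\delta(X)$ for $c,d\in\mathbb R$,
- **D2.** $\delta(X)\le\delta(Y)$ whenever $X\le_{disp}Y$,

and a skewness measure $\gamma$ has to satisfy

- **S1.** $\gamma(cX+d)=\gamma(X)$ for $c>0$, $d\in\mathbb R$,
- **S2.** $\gamma(-X)=-\gamma(X)$,
- **S3.** $\gamma(X)\le\gamma(Y)$ whenever $X\le_cY$.

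Parts of this theory are available for expectiles. Bellini (2012) proved that they respect the usual stochastic order, and Bellini et al. (2018) studied the resulting location order. Eberl and Klar (2023), building on Arab et al. (2022), verified the above axioms for the interexpectile range and for the expectile skewness of Eberl and Klar (2022). They also identified a weak expectile dispersive order with the dilation order. Related work on variability includes Bellini et al. (2022), Zeng et al. (2023) and Cascos and Tarsia (2026).

These results on dispersion and skewness use levels that enclose $1/2$. They do not cover the spacings of expectiles within one tail, where risk measurement takes place. Eberl and Klar (2023, Sects. 3 and 4) therefore left two questions open. Does $X\le_cY$ make the expectile–expectile plot convex? Does $X\le_{disp}Y$ give it slope at least one?

We answer both questions by necessary and sufficient conditions. The central object is the function
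$$w_X(t)=\frac{t-EX}{E[X\mid X>t]-EX},\qquad t>EX .$$
At the levels above $1/2$, monotonicity of $w_Y$ decides the question for dispersion, and concavity of $w_X$ decides the question for skewness. For symmetric distributions, concavity also decides the corresponding question for kurtosis. We work with integrable, atomless distributions on intervals. Within this class, the criteria need no smoothness and place no restriction on the second distribution.

We also ask whether other M-quantiles could serve in place of expectiles. For a fixed monotone score, continuous away from zero, the answer is no: either set of axioms, imposed at a single level, leaves only quantiles and expectiles.

Section 2 collects definitions and two perturbation arguments. Skewness and kurtosis are treated in Section 3, and dispersion in Section 4. Section 5 settles the Pearson system and determines the expectile dispersive order of Lomax distributions. Section 6 contains the characterization among M-quantiles.

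## 2 Preliminaries

Let $\mathcal F$ be the class of integrable random variables whose distribution has no atoms and whose support is an interval. For $X\in\mathcal F$, let $(l_X,r_X)$ be the interior of the support, $\mu_X=EX$ and $\bar F_X=1-F_X$. Put
$$\pi_X(t)=E(X-t)_+,\qquad L_X(t)=E(t-X)_+,\qquad m_X(t)=\pi_X(t)/\bar F_X(t).$$
Thus $m_X$ is the mean residual life function. We write $f_X=F_X'$ where this derivative exists, and omit subscripts if no confusion can arise. The words increasing and decreasing are used in the weak sense.

The expectile $e_X(\alpha)$, $0<\alpha<1$, is the solution $t$ of $\alpha\pi_X(t)=(1-\alpha)L_X(t)$. For $X,Y\in\mathcal F$, both
$$\varphi=F_Y^{-1}\circ F_X\qquad\text{and}\qquad\breve\varphi=e_Y\circ e_X^{-1}$$
are increasing homeomorphisms from $(l_X,r_X)$ onto $(l_Y,r_Y)$. Since only distributions matter, we may take $Y=\varphi(X)$.

**Definition 1.** Let $X,Y\in\mathcal F$.

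(i) $X\le_{disp}Y$ if $\varphi(t)-t$ is increasing, and $X\le_cY$ if $\varphi$ is convex.

(ii) For symmetric $X$ and $Y$, van Zwet's kurtosis order $X\le_kY$ means that $\varphi$ is convex on $(\mu_X,r_X)$.

(iii) $X\le_{e\text{-}disp}Y$ if $\breve\varphi(t)-t$ is increasing, and $X\le_{e\text{-}c}Y$ if $\breve\varphi$ is convex.

(iv) We write $\le^+_{e\text{-}disp}$ and $\le^+_{e\text{-}c}$ if the properties in (iii) hold on $(\mu_X,r_X)$, that is, at the levels $\alpha>1/2$.

The orders in (iii) are those proposed by Eberl and Klar (2023). For symmetric distributions, $\le^+_{e\text{-}c}$ is the expectile version of $\le_k$.

It is convenient to replace $\alpha$ by $\lambda=(2\alpha-1)/(1-\alpha)\in(-1,\infty)$ and to write $z_X(\lambda)=e_X(\alpha)$. The levels above $1/2$ correspond to $\lambda>0$. Since $L(t)=\pi(t)+t-\mu$, the function $z_X$ is the inverse of
$$\Lambda_X(t)=(t-\mu_X)/\pi_X(t).$$
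Hence $z_X$ is continuously differentiable and, with $z=z_X(\lambda)$,
$$z_X'(\lambda)=\frac{\pi(z)}{1+\lambda\bar F(z)}=\frac{L(z)}{(1+\lambda)(1+\lambda\bar F(z))}>0. \tag{1}$$
If $\lambda>0$ and $F$ is differentiable at $z$, another differentiation gives
$$\lambda\,(\log z_X')'(\lambda)=K_X(\lambda,z),\qquad K_X(\lambda,t):=\frac{f(t)\pi(t)}{(1/\lambda+\bar F(t))^2}-\frac{2\bar F(t)}{1/\lambda+\bar F(t)}. \tag{2}$$

We have $\breve\varphi'(z_X(\lambda))=z_Y'(\lambda)/z_X'(\lambda)$. Thus $X\le^+_{e\text{-}disp}Y$ means that $z_X'\le z_Y'$ on $(0,\infty)$, and $X\le^+_{e\text{-}c}Y$ means that $z_Y'/z_X'$ is increasing there. As $\breve\varphi'$ is continuous and $e_{-X}(\alpha)=-e_X(1-\alpha)$,
$$\begin{aligned}X\le_{e\text{-}disp}Y&\iff X\le^+_{e\text{-}disp}Y\ \text{ and }\ -X\le^+_{e\text{-}disp}-Y,\\ X\le_{e\text{-}c}Y&\iff X\le^+_{e\text{-}c}Y\ \text{ and }\ -Y\le^+_{e\text{-}c}-X.\end{aligned} \tag{3}$$
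Note also that $X\le_{disp}Y$ is equivalent to $-X\le_{disp}-Y$, and $X\le_cY$ to $-Y\le_c-X$.

**Definition 2.** For $X\in\mathcal F$ and $\mu_X<t<r_X$, let
$$w_X(t)=\frac{t-\mu}{t-\mu+m(t)}=\frac{\Lambda(t)\bar F(t)}{1+\Lambda(t)\bar F(t)}.$$

This is the function of the introduction. It takes values in $(0,1)$, and $w(r-)=1$ if $r<\infty$. Consequently, *a concave $w$ is increasing*, whether $r$ is finite or not.

The next lemma supplies the test distributions for the necessity proofs. Part a) shows that $1-w$ measures how strongly an upper expectile reacts to a change further down in the distribution.

**Lemma 3.** Let $X\in\mathcal F$.

a) Let $\mu\le a<r$, and let $h$ be a Lipschitz function with $h=0$ on $[a,\infty)$ and $Eh(X)=1$. For small $\varepsilon>0$, we have $X_\varepsilon=X+\varepsilon h(X)\in\mathcal F$, and $\breve\varphi_\varepsilon=e_{X_\varepsilon}\circ e_X^{-1}$ satisfies
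$$\lim_{\varepsilon\downarrow0}\frac{\breve\varphi_\varepsilon(t)-t}{\varepsilon}=1-w_X(t),\qquad a<t<r.$$

b) Let $\lambda>0$ and $l<t<z_X(\lambda)$. There is $X^*\in\mathcal F$ with $X^*\le_cX$, $X\le_{disp}X^*$ and $z_{X^*}(\lambda)=t$, such that $F_{X^*}=F_X$ and $\pi_{X^*}=\pi_X$ near $t$.

*Proof.* a) For small $\varepsilon$, the map $x+\varepsilon h(x)$ is strictly increasing and fixes $[a,\infty)$ pointwise. Therefore $X_\varepsilon\in\mathcal F$, its mean is $\mu+\varepsilon$, and $\pi_{X_\varepsilon}=\pi$ on $[a,\infty)$. The function $u\mapsto u-\Lambda(t)\pi(u)$ has the continuous derivative $1+\Lambda(t)\bar F(u)\ge1$ and equals $\mu$ at $u=t$. The point $u>t$ at which it equals $\mu+\varepsilon$ is $\breve\varphi_\varepsilon(t)$. Hence the limit is $1/(1+\Lambda(t)\bar F(t))=1-w(t)$.

b) Choose $a\in(l,t)$ and put $X^*=X-c(a-X)_+$, where $c=(\lambda\pi(t)-t+\mu)/L(a)$. Then $c>0$ because $\Lambda(t)<\lambda$. The transformation is concave, has slope at least one and fixes $[a,\infty)$. By the choice of $c$, we have $t-EX^*=\lambda\pi(t)$. ∎

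## 3 Expectile orders of skewness and kurtosis

The main result of this section reads as follows.

**Theorem 4.** For $X\in\mathcal F$, the following are equivalent:

a) $w_X$ is concave.

b) For every $Y\in\mathcal F$, $X\le_cY$ implies $X\le^+_{e\text{-}c}Y$.

If $X$ is symmetric, they are also equivalent to:

c) For every symmetric $Y\in\mathcal F$, $X\le_kY$ implies $X\le^+_{e\text{-}c}Y$.

*Proof.* We may assume $\mu_X=0$. Quantities without subscript refer to $X$.

Suppose that b) holds, and apply Lemma 3a) with $a=0$ and $h(x)=(-x)_+/L(0)$. Then $X\le_cX_\varepsilon$, so $\breve\varphi_\varepsilon$ is convex on $(0,r)$. As a pointwise limit of convex functions, $1-w$ is convex.

Under c), take $a\in(0,r)$ and $h(x)=1-\max\{-1,\min\{1,x/a\}\}$. Then $X_\varepsilon$ is symmetric about $\varepsilon$, and $X\le_kX_\varepsilon$. So $w$ is concave on $(a,r)$ for each such $a$, which gives a).

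Conversely, let $w$ be concave. We proceed in two steps.

*Step 1: $K_X(\lambda,\cdot)$ is increasing on $[z_X(\lambda),r)$ for every $\lambda>0$.*

The identity $\bar F=\pi w/(t(1-w))$ shows that $F$ is locally Lipschitz on $(0,r)$ and differentiable outside a countable set. Put $V(t)=\pi(t)+t\bar F(t)$. Then $V'=-tf$ and $w=1-\pi/V$, so that
$$w'=\frac{\bar F}{V}-\frac{tf\pi}{V^2},\qquad G:=w-tw'=\frac{t^2f\pi}{V^2}. \tag{4}$$
At the exceptional points we use right derivatives. Since $w$ is concave, $G$ is increasing. Since $w$ is increasing, $0\le G\le w<1$.

Fix $\lambda>0$ and set
$$A=\frac{\pi}{t}+\bar F,\qquad B=\frac1\lambda+\bar F,\qquad \rho=\frac AB .$$
For $t\ge z_X(\lambda)$ we have $\pi/t\le1/\lambda$, and hence $0<\rho\le1$. By (4), $f\pi=GA^2$, which gives
$$K_X(\lambda,\cdot)=G\rho^2-2\bar F/B.$$
The functions $A$ and $B$ are locally Lipschitz, with $A'=-A/t-f$ and $B'=-f$. Using $G\rho^2=f\pi/B^2$, we obtain the Stieltjes differential
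$$\begin{aligned}dK_X(\lambda,\cdot)&=\rho^2\,dG+\frac{2f}{B^2}\left[\frac1\lambda-\frac\pi t-f\pi\Big(\frac1A-\frac1B\Big)\right]dt\\&=\rho^2\,dG+\frac{2f}{B^2}\,(B-A)(1-G\rho)\,dt .\end{aligned}$$
Both terms are nonnegative on $[z_X(\lambda),r)$.

*Step 2: comparison with $Y$.*

Let $Y=\varphi(X)$ be as in b) or c), shifted so that $\varphi(0)=0$. In both cases $\varphi$ is convex on $[0,r)$. Moreover $EY\ge0$, by Jensen's inequality or by symmetry. For $0<t<r$, the right derivative of $\varphi$ satisfies
$$\varphi'(t)\ge\varphi(t)/t>0,\qquad \pi_Y(\varphi(t))\ge\varphi'(t)\pi(t). \tag{5}$$
It follows that $\Lambda_Y(\varphi(t))\le\varphi(t)/\pi_Y(\varphi(t))\le\Lambda(t)$. Therefore
$$t_\lambda:=\varphi^{-1}(z_Y(\lambda))\ge z_X(\lambda),\qquad\lambda>0. \tag{6}$$

The function $F_Y=F\circ\varphi^{-1}$ is locally Lipschitz on $(0,r_Y)$, and $f_Y(\varphi(t))=f(t)/\varphi'(t)$ outside a countable set. By (5),
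$$f_Y(\varphi(t))\,\pi_Y(\varphi(t))\ge f(t)\pi(t),$$
while $\bar F_Y(\varphi(t))=\bar F(t)$. Together with (6) and Step 1, this yields
$$K_Y(\lambda,z_Y(\lambda))\ge K_X(\lambda,t_\lambda)\ge K_X(\lambda,z_X(\lambda))$$
for all but countably many $\lambda>0$. By (1), $\log(z_Y'/z_X')$ is locally Lipschitz on $(0,\infty)$. By (2), its derivative is nonnegative almost everywhere. Hence it is increasing. ∎

Inequalities of the type (6), which locate expectiles on the quantile scale, go back to Arab et al. (2022).

Theorem 4 fixes the less skewed distribution. If the more skewed one is fixed instead, the exact condition takes a different form.

**Theorem 5.** Let $Y\in\mathcal F$ have a continuous density on $(l_Y,r_Y)$. Then $X\le_cY$ implies $X\le^+_{e\text{-}c}Y$ for every $X\in\mathcal F$ if and only if
$$K_Y(\lambda,t)\le K_Y(\lambda,z_Y(\lambda))\qquad\text{for all }\lambda>0,\ l_Y<t<z_Y(\lambda). \tag{7}$$
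If $m_Y$ is decreasing and convex, then (7) holds and $w_Y$ is concave.

*Proof.* The necessity of (7) follows from (2) and Lemma 3b), applied to $Y$.

Conversely, let $X=\chi(Y)$ with $\chi$ concave and strictly increasing, and put $z=z_Y(\lambda)$. Then $X\le\chi(z)+\chi'(z)(Y-z)$, where $\chi'(z)>0$ is the right derivative. Expectiles are monotone and equivariant under increasing affine maps, so $t:=\chi^{-1}(z_X(\lambda))\le z$. Concavity also gives $\pi_X(\chi(t))\le\chi'(t)\pi_Y(t)$. As in Step 2 above, for all but countably many $\lambda>0$,
$$K_X(\lambda,z_X(\lambda))\le K_Y(\lambda,t)\le K_Y(\lambda,z).$$
Since $F_X$ and $F_Y$ are locally Lipschitz in the interior of their supports, $z_Y'/z_X'$ is increasing on $(0,\infty)$.

Now let $m=m_Y$ be decreasing and convex. Then $g=f\pi/\bar F^2=1+m'$ is increasing with values in $[0,1]$, and $v=\bar F/(1/\lambda+\bar F)$ is decreasing with values in $(0,1)$. We have $K_Y=gv^2-2v$. On $[0,1]^2$ this expression increases in $g$ and decreases in $v$, which proves (7).

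Finally, take $\mu_Y=0$. The function $w=t/(t+m)$ is increasing, and by (4) so is $G=w^2g$. Since $dG=-t\,dw'$, the function $w$ is concave. ∎

By (3), Theorems 4 and 5 together characterize those $X$ with continuous density for which $X\le_cY$ always implies $X\le_{e\text{-}c}Y$: the function $w_X$ must be concave, and $-X$ must satisfy (7). The following consequences are easy to apply.

**Corollary 6.** Let $X,Y\in\mathcal F$ with $X\le_cY$. Then $X\le_{e\text{-}c}Y$ in each of the following cases:

a) $w_X$ and $w_{-Y}$ are concave.

b) One of the two distributions is normal, logistic, uniform or exponential.

*Proof.* Part a) follows from Theorem 4 and (3). For b), by Theorems 4 and 5 and (3), it suffices to check that $m_Z$ and $m_{-Z}$ are decreasing and convex for the standard member $Z$ of each family.

In the uniform case both functions are linear and decreasing. In the normal case $m(t)=H(t)-t$, where the hazard rate $H$ satisfies $0<H'<1$ and $H''>0$ (Sampford, 1953). In the logistic case $m'(t)=e^t\log(1+e^{-t})-1$ is negative and increasing. In the exponential case $m_Z=1$, and
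$$m_{-Z}(-t)=\frac t2-1+\frac t2\coth\frac t2$$
is increasing and convex in $t>0$. ∎

Thus a convex or concave quantile plot against one of these four references is always accompanied by an expectile plot of the same shape. For general references this fails, even under log-concavity.

**Example 7.** Let $X$ be standard exponential, conditioned on $[0,b]$. Then $m_X(b-x)=g(x):=1-x/(e^x-1)$ for $0<x<b$. Consequently,
$$b\,\big(1-w_X(b-x)\big)\to g(x)\qquad(b\to\infty)$$
for each $x>0$. Since $g(0+)=0$ and $g(\infty)=1$, the function $g$ is not convex on $(0,\infty)$. So $w_X$ is not concave for large $b$. By Lemma 3a), $Y=X+\varepsilon(\mu_X-X)_+$ then satisfies $X\le_cY$ but not $X\le_{e\text{-}c}Y$, for all small $\varepsilon>0$.

## 4 The expectile dispersive order

For dispersion, concavity is replaced by monotonicity.

**Theorem 8.** For $Y\in\mathcal F$, the following are equivalent:

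a) $w_Y$ is increasing.

b) For every $X\in\mathcal F$, $X\le_{disp}Y$ implies $X\le^+_{e\text{-}disp}Y$.

In particular, $X\le_{disp}Y$ implies $X\le_{e\text{-}disp}Y$ for every $X\in\mathcal F$ if and only if both $w_Y$ and $w_{-Y}$ are increasing.

*Proof.* Assume $\mu_Y=0$. Quantities without subscript now refer to $Y$.

If b) holds, apply Lemma 3a) to $Y$ with $a=0$ and $h(x)=(-x)_+/L(0)$. Since $Y_\varepsilon\le_{disp}Y$, the function $\breve\varphi_\varepsilon(t)-t$ is decreasing on $(0,r)$. Hence $1-w$ is decreasing.

Conversely, assume a), and let $X=\chi(Y)$ with $\chi$ strictly increasing and 1-Lipschitz. Fix $\lambda>0$, and put $z=z_Y(\lambda)$ and $t=\chi^{-1}(z_X(\lambda))$. We have $\pi_X(\chi(t))\le\pi(t)$ and $L_X(\chi(t))\le L(t)$. The two expressions in (1) therefore give
$$z_X'(\lambda)\le\frac{\min\{\pi(t),\,L(t)/(1+\lambda)\}}{1+\lambda\bar F(t)}. \tag{8}$$
If $t\le z$, then $z_X'(\lambda)\le z_Y'(\lambda)$, because $L/(1+\lambda\bar F)$ is increasing.

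Let $t>z$. The function $y(s)=s\bar F(s)/\pi(s)=w(s)/(1-w(s))$ is increasing. With $x=t/z$ and $y_0=y(z)$, we get
$$\frac{\pi(z)}{\pi(t)}=\exp\int_z^t\frac{y(s)}s\,ds\ge x^{y_0}.$$
Using $\lambda=z/\pi(z)$ and then the weighted arithmetic–geometric mean inequality, we find
$$\frac{1+\lambda\bar F(t)}{\pi(t)}=\frac1{\pi(t)}+\frac{\lambda y(t)}t\ge\frac{x^{y_0}+y_0/x}{\pi(z)}\ge\frac{1+y_0}{\pi(z)}=\frac1{z_Y'(\lambda)}.$$
By (8), $z_X'(\lambda)\le z_Y'(\lambda)$ in this case too. The last assertion follows from (3). ∎

Again there is a counterpart in which the other distribution is fixed.

**Theorem 9.** Let $X\in\mathcal F$. Then $X\le_{disp}Y$ implies $X\le^+_{e\text{-}disp}Y$ for every $Y\in\mathcal F$ if and only if
$$\frac1{\pi_X(t)}+\frac{\lambda}{m_X(t)}\le\frac1{\pi_X(z)}+\frac{\lambda}{m_X(z)}\qquad\text{for all }\lambda>0,\ l_X<t<z=z_X(\lambda). \tag{9}$$
This holds in particular if $m_X$ is decreasing.

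*Proof.* By (1), the right side of (9) is $1/z_X'(\lambda)$. The left side is $1/z_{X^*}'(\lambda)$, with $X^*$ from Lemma 3b). This proves necessity.

Conversely, let $Y=\varphi(X)$ with $\varphi(s)-s$ increasing, and put $t=\varphi^{-1}(z_Y(\lambda))$. Reversing the inequalities that led to (8) gives
$$z_Y'(\lambda)\ge\frac{\max\{\pi_X(t),\,L_X(t)/(1+\lambda)\}}{1+\lambda\bar F_X(t)}.$$
For $t\ge z$, the second term of the maximum shows that $z_Y'(\lambda)\ge z_X'(\lambda)$. For $t<z$, the first term does so by (9). The last statement holds because $\pi_X$ is decreasing. ∎

**Corollary 10.** Let $X,Y\in\mathcal F$ with $X\le_{disp}Y$. Then $X\le_{e\text{-}disp}Y$ in each of the following cases:

a) $X$ or $Y$ has a log-concave density.

b) $Y>0$, and $\log Y$ has a log-concave density.

*Proof.* A log-concave density has log-concave distribution and survival functions. If $\bar F_Z$ is log-concave, the law of $Z-t$ given $Z>t$ decreases stochastically in $t$, so $m_Z$ is decreasing (see Bagnoli and Bergstrom, 2005). A decreasing $m$ makes $w$ increasing. Thus a) follows from Theorems 8 and 9 and (3).

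In case b), the same facts for $\log Y$ show that $m_Y(t)/t=E[Y/t\mid Y>t]-1$ is decreasing. As $\mu_Y>0$, the function $m_Y(t)/(t-\mu_Y)$ is decreasing for $t>\mu_Y$, so $w_Y$ is increasing. Further, $F_Y(t)=F_{\log Y}(\log t)$ is log-concave, so $m_{-Y}$ is decreasing. Now apply Theorem 8. ∎

Part b) covers the lognormal and Weibull distributions, and the log-logistic distributions with finite mean.

## 5 Expectile orders for the Pearson system

Both criteria can often be checked without computing tail integrals. Let $X\in\mathcal F$ have mean zero and a positive, continuously differentiable density on $(l,r)$. Its Stein kernel is
$$\tau(t)=\frac{V(t)}{f(t)},\qquad V(t)=\int_t^r xf(x)\,dx=\pi(t)+t\bar F(t).$$

**Proposition 11.** Put $\beta(t)=\tau(t)/t^2$. For $0<t<r$,
$$w'(t)=\frac{E[\beta(t)-\beta(X);\,X>t]}{\beta(t)V(t)},\qquad w''(t)=-\frac{E[\beta(X)-\beta(t)-\beta'(t)(X-t);\,X>t]}{t\,\beta(t)^2\,V(t)}.$$
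Hence $w$ is increasing if $\beta$ is decreasing, and $w$ is concave if $\beta$ is convex.

*Proof.* The function $J=\pi/t$ satisfies $J'=-V/t^2=-\beta f$ and $J(r-)=0$. Thus $J(t)=E[\beta(X);X>t]$. By (4),
$$w'=\frac{\beta\bar F-J}{\beta V},$$
which is the first formula. The numerator has derivative $\beta'\bar F$, and the denominator has derivative $V(\beta'-1/t)$. The quotient rule gives
$$w''=-\frac{J-\beta\bar F-\beta'\pi}{t\beta^2V},$$
which is the second formula. ∎

A distribution belongs to the *integrated Pearson system* if, after centering, $\tau(t)=a+bt+ct^2$ on $(l,r)$; see Afendras and Papadatos (2015). The system contains the normal, gamma and beta distributions. It also contains the Student, Fisher, inverse gamma and Lomax distributions with finite mean.

By *type IV* we mean the case $b\ne0$, $b^2<4ac$. Up to location and scale, these densities are proportional to $(1+x^2)^{-n}\exp(\nu\arctan x)$ with real $n>1$ and $\nu\neq0$.

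**Theorem 12.** Let $X$ belong to the integrated Pearson system. If $X$ is not of type IV, then $w_X$ and $w_{-X}$ are concave and increasing. If $X$ is of type IV, one of these two functions is neither increasing nor concave.

*Proof.* We have $\tau>0$ on $(l,r)$, and in particular $a>0$. Passing to $-X$ changes only the sign of $b$. Moreover,
$$\beta'(t)=-\frac{2a+bt}{t^3},\qquad\beta''(t)=\frac{2(3a+bt)}{t^4}.$$
If $b\ge0$, then $\beta$ is convex on $(0,r)$. If $b<0$ and $b^2\ge4ac$, then
$$\tau(-2a/b)=a\,(4ac/b^2-1)\le0.$$
Hence $r\le-2a/b$, and $\beta$ is again convex on $(0,r)$. Proposition 11 gives the first assertion.

For type IV we may assume $b<0$. The polynomial $\tau$ has no real zero, so $(\log V)'=-t/\tau$ is bounded on bounded intervals. Since $V(r-)=0$, we must have $r=\infty$. The function $\beta$ is strictly increasing on $(-2a/b,\infty)$, so $w'<0$ there by Proposition 11. Thus $w$ is not increasing, and therefore not concave. ∎

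For two members of the system that are not of type IV, both questions of Eberl and Klar therefore have a positive answer. For instance, gamma distributions are ordered in $\le_c$ by their shape parameter (van Zwet, 1964), and hence also in $\le_{e\text{-}c}$. On the other hand, by Theorems 4 and 8, every distribution of type IV occurs in a counterexample to each question.

**Example 13.** Let $X$ and $Y$ be Lomax distributed, with survival functions $(1+t/\sigma_i)^{-\theta_i}$, $t\ge0$, where $\theta_i>1$ for $i=1,2$. We claim that
$$X\le_{e\text{-}disp}Y\iff\theta_1\ge\theta_2\quad\text{and}\quad\frac{\sigma_1^2}{\theta_1(\theta_1-1)}\le\frac{\sigma_2^2}{\theta_2(\theta_2-1)}. \tag{10}$$

The condition $\theta_1\ge\theta_2$ is already necessary for the weak expectile dispersive order (Eberl and Klar, 2023, Sect. 5). Under this condition,
$$\varphi(t)=\sigma_2\big((1+t/\sigma_1)^{\theta_1/\theta_2}-1\big)$$
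is convex. By Theorem 12 and Corollary 6a), so is $\breve\varphi$. Since $\breve\varphi(0+)=0$, the relation $X\le_{e\text{-}disp}Y$ is then equivalent to
$$\breve\varphi'(0+)=\lim_{\alpha\to0}e_Y(\alpha)/e_X(\alpha)\ge1.$$
From $L(t)\sim f(0)t^2/2$ and $\pi(0)=\mu$ we get $e(\alpha)^2\sim2\alpha\mu/f(0)$. As $\mu/f(0)=\sigma^2/(\theta(\theta-1))$, this proves (10).

For $(\theta_1,\sigma_1)=(3,\sqrt3)$ and $(\theta_2,\sigma_2)=(2,1)$, Eberl and Klar inferred the order from a plot. This pair satisfies the second condition in (10) with equality.

## 6 Scale and skewness measures based on M-quantiles

Let $\psi$ be odd and increasing, and let it be positive and continuous on $(0,\infty)$. Let $\mathcal F_b$ consist of the bounded members of $\mathcal F$. For $X\in\mathcal F_b$, the M-quantile $q_X(\alpha)$ of Breckling and Chambers (1988) is the unique zero of the decreasing function
$$t\mapsto\alpha E\psi((X-t)_+)-(1-\alpha)E\psi((t-X)_+). \tag{11}$$
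The sign function gives quantiles, and the identity gives expectiles. Huber's score and the $L^p$-quantiles of Chen (1996) are further examples. The score is fixed; we do not consider versions that involve an auxiliary scale estimate.

Bellini et al. (2014) showed that positive homogeneity of a generalized quantile leads to power functions, and that coherence leads to expectiles. In the next theorem, neither property is assumed of $q_X$.

**Theorem 14.** Fix $\alpha\in(0,1/2)$. Write $S,M,T$ for the M-quantiles at the levels $\alpha$, $1/2$ and $1-\alpha$. The following are equivalent:

a) $\delta=T-S$ satisfies D1 and D2 on $\mathcal F_b$.

b) $\gamma=(T+S-2M)/(T-S)$ satisfies S1–S3 on $\mathcal F_b$.

c) $\psi$ is a positive multiple of the sign function or of the identity.

*Proof.* That c) implies a) and b) is classical for quantiles. For expectiles it was proved by Eberl and Klar (2023, Sects. 3 and 4).

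For the converse, put $k=(1-\alpha)/\alpha>1$ and $\kappa=\log k$. We use the following continuity property. Suppose that uniformly bounded $X_n\in\mathcal F_b$ converge in distribution to $X$. Suppose also that the function (11) for $X$ is positive to the left and negative to the right of some point. Then the M-quantiles of $X_n$ converge to this point, because (11) converges at every $t$ that is not an atom of $X$.

*Step 1: each of a) and b) forces $\psi$ to be a power function.*

For $a>0$, define
$$\ell_a(x)=\log\frac{\psi(ax)}{\psi(a(1-x))},\quad 0<x<1,\qquad g_a(s)=\operatorname{Leb}\{x\in(0,1):\ell_a(x)<s\}.$$
The function $\ell_a$ is continuous and increasing, and $g_a$ increases from 0 to 1.

Consider the law on $\{0,a\}$ under which $a$ has log-odds $s$. At $t=ax$, the function (11) for the levels $\alpha$, $1/2$, $1-\alpha$ has the sign of $s-\kappa-\ell_a(x)$, $s-\ell_a(x)$, $s+\kappa-\ell_a(x)$, respectively. We exclude the countably many $s$ for which some $s+j\kappa$, $j\in\mathbb Z$, is taken on a whole interval by one of the functions $\ell_a$ being compared. Along approximating sequences,
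$$(S,M,T)\to a\,\big(g_a(s-\kappa),\,g_a(s),\,g_a(s+\kappa)\big). \tag{12}$$
Put $d_j^a=g_a(s+(j+1)\kappa)-g_a(s+j\kappa)$. Then $\sum_{j\in\mathbb Z}d^a_j=1$ and $\sum_{j<0}d_j^a=g_a(s)$.

Under a), D1 and (12) give $d_j^a+d_{j-1}^a=d_j^1+d_{j-1}^1$ for all $j$. Summation over $j=-1,-3,\dots$ yields $g_a(s)=g_1(s)$.

Under b), suppose first that $\psi(0+)=0$. Then $\ell_a$ maps onto $\mathbb R$, so all $d_j^a$ are positive. By S1 and (12), $d_j^a/d_{j-1}^a=d_j^1/d_{j-1}^1$ for all $j$. The two sequences are proportional and have the same sum. Hence they agree, and again $g_a(s)=g_1(s)$.

In both cases $\ell_a=\ell_1$ for all $a>0$. Thus $\psi(u)/\psi(v)$ depends only on $u/v$ for $u,v>0$, that is, $\psi(uv)\psi(1)=\psi(u)\psi(v)$. By continuity and monotonicity, $\psi(u)=\psi(1)u^p$ for some $p\ge0$.

It remains to consider b) with $\psi(0+)>0$. The limits of $\ell_a$ at 0 and 1 are $-b_a$ and $b_a$, where $b_a=\log(\psi(a)/\psi(0+))$. If $\psi$ is not constant on $(0,\infty)$, we can choose $a$, $a'$ and a non-excluded $s$ with
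$$b_a<s<b_{a'}<\kappa/2.$$
In (12), $\gamma$ then tends to $-1$ for the scale $a$, and to $1-2g_{a'}(s)>-1$ for the scale $a'$. This contradicts S1. So $\psi$ is constant on $(0,\infty)$, which is the case $p=0$.

From now on, let $\psi(u)=u^p$ for $u>0$, with $p>0$. The M-quantiles are then uniquely defined for all bounded laws. By the continuity property, D2 extends to pairs $(\chi(Y),Y)$ with $Y$ bounded and $\chi$ increasing and 1-Lipschitz; here $\chi$ is approximated by $(1-1/n)\chi(x)+x/n$. Likewise, S3 extends to pairs $(X,\varphi(X))$ with $X$ bounded and non-degenerate and $\varphi$ strictly increasing and convex on $\mathbb R$.

In particular, moving the largest atom of a non-degenerate, finitely supported law to the right cannot decrease $\delta$ under a), and cannot decrease $\gamma$ under b).

*Step 2: $0<p<1$ is impossible.*

Move the largest atom by $\varepsilon\downarrow0$. An M-quantile $q$ then moves by some $\Delta\downarrow0$, and expansion of (11) gives
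$$c_0\varepsilon=c_1\Delta+c_2\Delta^p+o(\varepsilon+\Delta).$$
Here $c_0,c_1>0$, while $c_2>0$ if $q$ is an atom and $c_2=0$ otherwise. Thus $\Delta=o(\varepsilon)$ if $q$ is an atom, and $\Delta\sim c_0\varepsilon/c_1$ if it is not.

For the uniform law on $\{-1,0,k^{-1/p}\}$, the value $T=0$ is an atom, whereas $S\in(-1,0)$ is not. The move decreases $\delta$, so a) fails.

Next choose $b>1$ with $k(b-1)^p>(b+1)^p$. Put mass $\eta$ on each of $\pm b$ and mass $1/2-\eta$ on each of $\pm1$, where
$$\eta\,\big[k(b-1)^p-(b+1)^p\big]=(1/2-\eta)\,2^p.$$
Then $(S,M,T)=(-1,0,1)$, and only $M$ is not an atom. The move changes $\gamma$ from zero to a negative value, so b) fails.

*Step 3: $p>1$ is impossible.*

Let $X$ have mass $\eta$ at each of $\pm1$ and mass $1-2\eta$ at 0. Then $(S,M,T)=(-t,0,t)$, where
$$k\eta(1-t)^p=\eta(1+t)^p+(1-2\eta)t^p.$$
As $\eta\to0$, we have $t\to0$ and $t^p\sim(k-1)\eta$. Differentiate the defining equations with respect to the position of the largest atom. The derivative of $M$ is $1/2$. The derivatives of $S$ and $T$ are $O(\eta/t^{p-1})=O(t)$. For small $\eta$, a small move therefore makes $\gamma$ negative, and b) fails.

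Finally, let $Y$ have mass $\eta$ at each of $\pm(1+t)$ and mass $1/2-\eta$ at each of $\pm t$. Then $X$ is distributed as $\chi(Y)$ with $\chi(y)=\operatorname{sign}(y)(|y|-t)_+$. For $Y$ and the level $1-\alpha$, the function (11) at $t$ is a positive multiple of
$$k\eta-\eta(1+2t)^p-(1/2-\eta)(2t)^p=t^p\big(1-2^{p-1}+o(1)\big).$$
This is negative for small $\eta$. By symmetry, $\delta(Y)<2t=\delta(X)$, and a) fails.

Hence $p=0$ or $p=1$. ∎

**Corollary 15.** If $q_Y\circ q_X^{-1}$ is convex for all $X,Y\in\mathcal F_b$ with $X\le_cY$, then the M-quantiles are the ordinary quantiles.

*Proof.* The hypothesis gives S3 for $\gamma$. It also gives S1, since $X$ and $cX+d$ precede each other in $\le_c$. Property S2 holds because $\psi$ is odd. Theorem 14 leaves quantiles and expectiles, and Example 7 excludes the latter. ∎
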